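\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{One Potential for Hidden Curvature:\\
A Short Proof of the Lower Bounds for Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Rajaraman and Han proved that stochastic bandit convex optimization
with $1$-Lipschitz losses on the $d$-dimensional Euclidean ball has minimax
regret $\Omega(\sqrt d\,n^{3/4}\wedge d^{4/3}\sqrt n)$ for $n\gtrsim d^2$, and
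that finding an $\eps$-optimal action takes
$\Omega(d^{5/2}/\eps^2\wedge d^2/\eps^4)$ queries. We give a short proof of both
bounds at full strength.

\medskip
\noindent The hard losses hide a target vector $u$ behind an unknown matrix $W$.
We add the posterior Fisher informations of $W$ and $u$ into one $d\times d$
matrix $K_t$ and follow the number $\Tr K_t^{-1}$. One integration by parts shows
that this number must become small before the learner can locate $u$. Another
shows that a query can lower it only slightly. Summing over rounds gives a single
inequality with a free parameter, and the two theorems are two choices of that
parameter. The proof needs no Sobolev inequality, spectral thresholding,
concentration inequality or change of prior.
\end{abstract}

\section{Introduction}

In stochastic bandit convex optimization, a convex loss $f$ on a convex set
$\cA\subseteq\R^d$ is accessible only through noisy values. In round $t$ the
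learner picks $a_t\in\cA$ and sees
\[
  r_t=f(a_t)+Z_t,\qquad Z_1,Z_2,\ldots\ \text{independent } N(0,1).
\]
The learner may use a random seed, independent of the loss and the noise. Let
$\cH_t$ be the $\sigma$-algebra generated by the seed and $r_1,\ldots,r_t$. The
action $a_t$ is $\cH_{t-1}$-measurable, and an output after $n$ rounds is
$\cH_n$-measurable.

Write $\B^d$ for the Euclidean unit ball, and $\cF_d(\cA)$ for the set of convex
$1$-Lipschitz functions on $\cA$ that attain their minimum in $\B^d$. The minimax
regret is
\[
  \Reg_n^\star(d;\cA)=\inf_{\text{learners}}\ \sup_{f\in\cF_d(\cA)}
  \E_f\sum_{t=1}^n\bigl(f(a_t)-\min f\bigr).
\]
For many years the best lower bound on this quantity was the rate $d\sqrt n$ of
linear bandits. Rajaraman and Han \cite{RH} showed that convex losses are harder,
by proving the following two theorems.

\begin{theorem}[Estimation Lower Bound]\label{thm:est}
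There are universal constants $c_0,c_1>0$ with the following property. Let
$d\ge8$ and $\eps\in(0,1/2]$. If a learner on $\B^d$ makes
\[
  n\le c_1\min\Bigl\{\frac{d^{5/2}}{\eps^2},\frac{d^2}{\eps^4}\Bigr\}
\]
queries and outputs $\widehat a\in\B^d$, then
$\E_f[f(\widehat a)-\min f]\ge c_0\eps$ for some $f\in\cF_d(\B^d)$.
\end{theorem}

\begin{theorem}[Regret Lower Bound]\label{thm:reg}
There is a universal constant $c>0$ such that, for all $d\ge8$ and $n\ge1$,
\[
  \Reg_n^\star(d;\B^d)\ge c\min\bigl\{n,\ \sqrt d\,n^{3/4},\ d^{4/3}\sqrt n\bigr\}.
\]
\end{theorem}

The first minimum switches at $\eps=d^{-1/4}$, and the second at $n=d^2$ and
$n=d^{10/3}$, so these statements cover every regime in \cite{RH}. The
contribution of this paper is a simpler proof. Beyond calculus and basic
probability, it uses one outside fact: a $d\times d$ matrix with independent
$N(0,1)$ entries has expected operator norm at most $2\sqrt d$
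\cite[Theorem~7.3.1]{Ver}. The proof also gives both bounds for $\cA=\R^d$
(Theorem~\ref{thm:unc}).

\subsection{Related Work}

The rate $d\sqrt n$ for linear losses goes back to \cite{DHK,RT}. For convex
losses on the ball, the algorithm of \cite{FKM} has regret $O(\sqrt d\,n^{3/4})$,
which matches Theorem~\ref{thm:reg} for $d^2\le n\le d^{10/3}$. At long horizons,
second-order methods achieve $\widetilde O(d^{3/2}\sqrt n)$ \cite{LG,FHLM}. See
\cite{ND,ODG} for more recent upper bounds.

The original proof \cite{RH} treats the two hidden parameters separately. It
derives a small-ball estimate for the hidden matrix from Talenti's sharp Sobolev
inequality \cite{Tal}. It builds a decreasing sequence of random projections by
deleting each direction whose posterior information crosses a threshold, and it
introduces a second matrix process to handle regret. The target is handled by a
matrix martingale inequality \cite{Tro} and a count of large eigenvalues. A final
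step moves from a Gaussian prior to a bounded one.

Three later papers extend the result. Loginov et al.\ \cite{Log} adapt the
argument to smooth losses. Nguyen and Do \cite{ND} allow the distance to the
hidden subspace to be measured in any norm. Their proof uses truncated Gaussian
priors and bounds the target error by integration by parts, and it keeps both the
Sobolev inequality and the deletion of directions at a threshold. Obozov,
Dvinskikh and Gasnikov \cite{ODG} treat every convex body, using a small-ball
estimate on the directions in which the matrix is still uncertain. Our account of
the last two proofs rests on the outlines in Section~5 of each paper.

Several ingredients below are borrowed. The hard family, the Fisher matrix summed
over the rows of $W$, and the idea that its inverse controls both the chance of
seeing the target and the cost of a query are from \cite{RH}. We use the form of
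the family with a hard maximum and a constant offset, as in \cite{ND,ODG}.
Integration by parts against a prior that vanishes on its boundary is the method
behind the van Trees inequality \cite{GL}, and Lemma~\ref{lem:ibp}(b) adapts the
classical vector-field proof of Hardy's inequality. Tracking a matrix potential
through rank-one updates is familiar from upper bounds for linear bandits
\cite{DHK}, including a version for posterior covariances \cite{HB}. What we add
is a potential shared by the two parameters, and the one-step bound on it in
Lemma~\ref{lem:step}.

\subsection{Structure and Interpretation of the Lower Bound}

From here on the ambient dimension is $2d$, and an action is a pair
$a=(x,y)\in\B^{2d}$ with $x,y\in\R^d$. For
$\theta=(W,u)\in\R^{d\times d}\times\R^d$, put
\begin{equation}\label{eq:f}
  f_\theta(x,y)=\max\Bigl\{\tfrac14\|Wx-y\|,\ \
  \eps\bigl(1+2\|x\|^2-\langle u,x\rangle\bigr)\Bigr\}.
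\end{equation}
A good action has $4x\approx u$. Only the second branch depends on $u$, and it is
active only in a tube $\|Wx-y\|\lesssim\eps$.

Here is an informal reading of the proof. Fix a resolution $\delta\in(0,1]$. We
will define a matrix $0\prec P_t\preceq I$ that acts as a soft projection onto
the unexplored directions. These are the unit vectors $v$ for which the learner
has neither located $Wv$ to within $\delta$ nor improved on its prior knowledge
of $\langle u,v\rangle$. The potential $\Tr P_t$ counts such directions. It
starts at order $d$, and most of it must be removed before $u$ can be estimated.

Let $h=x^\top P_tx\le1$ be the unexplored weight of the next query. An
observation of the first branch lowers the potential by at most about
$\delta^2h/d^2$, and an observation of the second by at most about $\eps^2h/d$.
The query typically misses $Wx$ by at least $\delta\sqrt h$, which has two
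consequences.

\medskip
\noindent\textit{The second branch is rarely seen.} Its probability is
$O(\eps^2/(\delta^2h))$. The factor $h$ cancels, so this branch lowers the
potential by $O(\eps^4/(d\delta^2))$ on average, whatever the query.

\medskip
\noindent\textit{The first branch costs regret.} The expected loss is at least of
order $\delta\sqrt h\ge\delta h$. So this branch lowers the potential by at most
$O(\delta/d^2)$ times the expected loss.

\paragraph{Proof Organization.}
Section~\ref{sec:main} states four lemmas and deduces both theorems.
Section~\ref{sec:lemmas} proves three of them, and Appendix~\ref{app} verifies
the remaining one, which lists elementary properties of \eqref{eq:f}.
Section~\ref{sec:disc} compares the argument with earlier ones and treats
unconstrained actions.

\paragraph{Statement on AI use.}
The proof and the text were produced by Claude, an AI model.

\section{Proof of Main Results}\label{sec:main}

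\paragraph{Notation.}
Assume $d\ge4$ and $0<\eps\le1/10$. Vectors carry the Euclidean norm and matrices
the Frobenius inner product, and $\preceq$ is the positive semidefinite order.
Let
\[
  \Theta=\{(W,u):\|W\|_{\op}+\|u\|\le1\},\qquad
  f_\theta^\star=\min_{a\in\B^{2d}}f_\theta(a).
\]

\paragraph{The Hard Family and the Prior.}
The losses enter the proof only through the following lemma.

\begin{lemma}[Properties of $f_\theta$]\label{lem:f}
Let $\theta\in\Theta$. Then $f_\theta\in\cF_{2d}(\B^{2d})$ and
$f_\theta^\star\le\eps$. For every $a=(x,y)\in\B^{2d}$:
\begin{enumerate}
\item[(a)] $f_\theta(a)-f_\theta^\star\ge\frac\eps8\|4x-u\|^2$.
\item[(b)] $25f_\theta(a)^2\ge\|Wx-y\|^2+\eps^2$.
\item[(c)] The map $\vartheta\mapsto f_\vartheta(a)$ is Lipschitz on
$\R^{d\times d}\times\R^d$. If it is differentiable at $\theta$, then for some
$g\in\R^d$ and $b\in\R$,
\[
  \nabla_Wf_\theta(a)=gx^\top,\qquad \nabla_uf_\theta(a)=bx,\qquad
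  \|g\|\le\frac14,\qquad |b|\le\frac{4\eps^2}{f_\theta(a)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[A Compactly Supported Prior]\label{lem:prior}
There is a Lipschitz probability density $\pi$ on $\R^{d\times d}\times\R^d$ that
vanishes outside $\Theta$ and satisfies
\[
  \E_\pi\|\nabla_W\log\pi\|_F^2\le196d^3,\qquad
  \E_\pi\|\nabla_u\log\pi\|^2\le196d^2.
\]
\end{lemma}

Fix a learner, draw $\theta=(W,u)\sim\pi$, and run the learner on $f_\theta$.
From now on $\E$ averages over $\theta$, the seed and the noise. Write
$\E_t=\E[\,\cdot\mid\cH_t]$ and $a_t=(x_t,y_t)$, and let
$\Reg_n=\E\sum_{t\le n}(f_\theta(a_t)-f_\theta^\star)$ be the Bayes regret.

\paragraph{Joint Posterior Fisher Information.}
By Bayes' rule, the density of $\theta$ given $\cH_t$ is
\begin{equation}\label{eq:post}
  \rho_t(\vartheta)\ \propto\ \pi(\vartheta)
  \exp\Bigl(-\frac12\sum_{i\le t}\bigl(r_i-f_\vartheta(a_i)\bigr)^2\Bigr).
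\end{equation}
It is Lipschitz and compactly supported. In particular it is differentiable
almost everywhere, so the scores at the true parameter,
\[
  S_t=\nabla_W\log\rho_t(\theta)\in\R^{d\times d},\qquad
  s_t=\nabla_u\log\rho_t(\theta)\in\R^d,
\]
are defined almost surely. For a parameter $\delta\in(0,1]$, which appears only
in the analysis, set
\begin{equation}\label{eq:K}
  K_t=I+\frac{\delta^2}{d^2}\,\E_t[S_t^\top S_t]+\frac1d\,\E_t[s_ts_t^\top],
  \qquad P_t=K_t^{-1}.
\end{equation}
The scores are square integrable by Lemma~\ref{lem:prior} and the recursion
\eqref{eq:rec} below, so $K_t$ is finite and $0\prec P_t\preceq I$.
Lemma~\ref{lem:prior} gives $\Tr K_0\le400d$. By Cauchy--Schwarz on the
eigenvalues,
\begin{equation}\label{eq:start}
  \Tr P_0\ge\frac{d^2}{\Tr K_0}\ge\frac d{400}.
\end{equation}
The matrix $P_t$ limits both how well the learner can estimate $u$ and how
reliably it can find a small loss.

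\begin{lemma}[Cram\'er--Rao and Hardy Inequalities]\label{lem:ibp}
For all $\cH_t$-measurable $\widehat u\in\R^d$ and $a=(x,y)\in\B^{2d}$,
\[
  \text{\rm(a)}\quad \E_t\|\widehat u-u\|^2\ge\frac{\Tr P_t}d,
  \qquad\qquad
  \text{\rm(b)}\quad x^\top P_tx\cdot\E_t\bigl[f_\theta(a)^{-2}\bigr]
  \le\frac{100}{\delta^2}.
\]
\end{lemma}

\paragraph{Information Bottleneck.}
Part (b) leads to a bound on the progress made in one round.

\begin{lemma}[One-Step Bound]\label{lem:step}
For every $t\ge1$,
\[
  \E_{t-1}\bigl[\Tr P_{t-1}-\Tr P_t\bigr]\le
  \frac\delta{d^2}\min\bigl\{\delta,\ \E_{t-1}f_\theta(a_t)\bigr\}
  +\frac{1600\,\eps^4}{d\,\delta^2}.
\]
\end{lemma}

Take expectations and sum over $t\le n$. Since $f_\theta^\star\le\eps$, we have
$\sum_{t\le n}\E f_\theta(a_t)\le n\eps+\Reg_n$. Together with \eqref{eq:start}
and Lemma~\ref{lem:ibp}(a), this shows that for every $\cH_n$-measurable
$\widehat u$ and every $\delta\in(0,1]$,
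\begin{equation}\label{eq:master}
  \boxed{\ \E\|\widehat u-u\|^2\ \ge\ \frac1{400}
  -\frac\delta{d^3}\min\bigl\{n\delta,\ n\eps+\Reg_n\bigr\}
  -\frac{1600\,n\eps^4}{d^2\delta^2}.\ }
\end{equation}

\subsection{Estimation Lower Bound}

Let $N=\min\{d^{5/2}/\eps^2,\,d^2/\eps^4\}$ and suppose that $n\le10^{-7}N$.
Choose $\delta=\min\{1,\eps d^{1/4}\}$. Then
\[
  \frac{n\delta^2}{d^3}\le\frac{n\eps^2}{d^{5/2}}\le\frac nN,\qquad
  \frac{n\eps^4}{d^2\delta^2}
  =\max\Bigl\{\frac{n\eps^4}{d^2},\frac{n\eps^2}{d^{5/2}}\Bigr\}=\frac nN.
\]
So the right side of \eqref{eq:master} is at least
$1/400-1601\cdot10^{-7}\ge1/800$. Given the output
$\widehat a=(\widehat x,\widehat y)$, take $\widehat u=4\widehat x$. By
Lemma~\ref{lem:f}(a),
\begin{equation}\label{eq:est}
  \E[f_\theta(\widehat a)-f_\theta^\star]\ge\frac\eps{6400}.
\end{equation}

\subsection{Regret Lower Bound}

Let $\kappa=1/2000$, and choose
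\[
  \eps=\kappa\min\bigl\{1,\ \sqrt d\,n^{-1/4},\ d^{4/3}n^{-1/2}\bigr\},\qquad
  \delta=\min\{1,\eps d^{1/3}\}.
\]
We claim that
\begin{equation}\label{eq:reg}
  \Reg_n\ge\frac{n\eps}{6400}
  =\frac\kappa{6400}\min\bigl\{n,\ \sqrt d\,n^{3/4},\ d^{4/3}\sqrt n\bigr\}.
\end{equation}
We may assume $\Reg_n\le n\eps$, since otherwise the claim holds. Then
\[
  \frac{\delta(n\eps+\Reg_n)}{d^3}\le\frac{2n\eps^2}{d^{8/3}}\le2\kappa^2,\qquad
  \frac{n\eps^4}{d^2\delta^2}
  =\max\Bigl\{\frac{n\eps^4}{d^2},\frac{n\eps^2}{d^{8/3}}\Bigr\}\le\kappa^2.
\]
So the right side of \eqref{eq:master} is at least $1/400-1602\kappa^2\ge1/800$.
Take $\widehat u=\frac4n\sum_{t\le n}x_t$. Lemma~\ref{lem:f}(a) and convexity
give
\[
  \Reg_n\ge\frac\eps8\sum_{t\le n}\E\|4x_t-u\|^2
  \ge\frac{n\eps}8\,\E\|\widehat u-u\|^2\ge\frac{n\eps}{6400}.
\]

\subsection{Completing the Proofs}\label{sec:complete}

Every loss drawn from the prior lies in $\cF_{2d}(\B^{2d})$, so each of the
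averaged bounds \eqref{eq:est} and \eqref{eq:reg} holds for some fixed loss in
that class. For an accuracy $\eps\in(0,1/2]$, apply \eqref{eq:est} with $\eps/5$
in place of $\eps$, which only increases $N$. For an ambient dimension $D\ge8$,
take $d=\lfloor D/2\rfloor\ge D/3$, and let the loss ignore the last coordinate
if $D$ is odd. These changes affect only the universal constants, and
Theorems~\ref{thm:est} and~\ref{thm:reg} follow. \qed

\section{Proofs of Main Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:prior}}

Let $\gamma$ be the density under which all entries of $W$ and $u$ are
independent $N(0,1/(36d))$. Define
\[
  \chi=(1-\|W\|_{\op}-\|u\|)_+,\qquad \pi=\frac{\chi^2\gamma}{\E_\gamma\chi^2}.
\]
The Gaussian operator norm bound quoted in the introduction gives
$\E_\gamma\|W\|_{\op}\le1/3$. Also $\E_\gamma\|u\|\le1/6$, so
$\E_\gamma\chi^2\ge(\E_\gamma\chi)^2\ge1/4$. The function $\chi$ takes values in
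$[0,1]$, vanishes outside $\Theta$, and is $1$-Lipschitz in each of $W$ and $u$.
Hence $\pi$ is Lipschitz, and almost everywhere on $\{\chi>0\}$,
\[
  \chi\,\|\nabla_W\log\pi\|_F=\|2\nabla_W\chi-36d\,\chi W\|_F\le2+36d\,\|W\|_F.
\]
Since $\E_\gamma\|W\|_F^2=d/36$, the triangle inequality in $L^2(\gamma)$ yields
\[
  \E_\pi\|\nabla_W\log\pi\|_F^2\le4\,\E_\gamma\bigl(2+36d\,\|W\|_F\bigr)^2
  \le4(2+6d^{3/2})^2\le196d^3.
\]
The same computation for $u$, with $\E_\gamma\|u\|^2=1/36$, gives
$4(2+6d)^2\le196d^2$. \qed

\subsection{Proof of Lemma~\ref{lem:ibp}}

Condition on $\cH_t$, so that $P_t$, $\widehat u$, $x$ and $y$ are fixed, and
drop the subscript from $P_t,S_t,s_t$. The density $\rho_t$ is Lipschitz and
compactly supported, and its gradient vanishes almost everywhere on
$\{\rho_t=0\}$. Integration by parts therefore gives, for smooth maps
$\phi:\R^d\to\R^d$ and $\Phi:\R^{d\times d}\to\R^{d\times d}$,
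\[
  \E_t\dv\phi(u)=-\E_t\langle\phi(u),s\rangle,\qquad
  \E_t\dv\Phi(W)=-\E_t\langle\Phi(W),S\rangle.
\]
Each summand in \eqref{eq:K} is $\preceq K_t$, and $PK_tP=P$. Hence
\begin{equation}\label{eq:dom}
  P\,\E_t[ss^\top]\,P\preceq d\,P,\qquad
  P\,\E_t[S^\top S]\,P\preceq\frac{d^2}{\delta^2}\,P.
\end{equation}

\paragraph{Cram\'er--Rao inequality.}
Take $\phi(u)=P(u-\widehat u)$, whose divergence is $\Tr P$. By Cauchy--Schwarz
and \eqref{eq:dom},
\[
  (\Tr P)^2=\bigl(\E_t\langle u-\widehat u,Ps\rangle\bigr)^2
  \le\E_t\|u-\widehat u\|^2\cdot d\Tr P.
\]
This is (a).

\paragraph{Hardy inequality.}
Put $v=Px$, $h=x^\top Px$, $z=Wx-y$ and $q=(\|z\|^2+\eps^2)^{-1}$. Take
$\Phi(W)=q\,zv^\top$. Since $q\|z\|^2\le1$ and $d\ge4$,
\[
  \dv\Phi=\sum_{i,j}\frac{\partial(q\,z_iv_j)}{\partial W_{ij}}
  =\sum_{i,j}x_jv_j\,(q-2q^2z_i^2)
  =hq\,\bigl(d-2q\|z\|^2\bigr)\ge\frac d2\,hq.
\]
Also $|\langle\Phi,S\rangle|=q\,|z^\top Sv|\le\sqrt q\,\|Sv\|$, and
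\eqref{eq:dom} gives $\E_t\|Sv\|^2\le d^2h/\delta^2$. By Cauchy--Schwarz,
\[
  \frac d2\,h\,\E_tq\ \le\ \E_t\bigl[\sqrt q\,\|Sv\|\bigr]
  \ \le\ \frac d\delta\sqrt{h\,\E_tq}.
\]
As $q$ is bounded, it follows that $h\,\E_tq\le4/\delta^2$. Finally
$f_\theta(a)^{-2}\le25q$ by Lemma~\ref{lem:f}(b), which gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:step}}

\paragraph{The expected increment has rank one.}
Given $\cH_{t-1}$, the action $a_t$ is fixed and $\theta$ has a density. So
$\vartheta\mapsto f_\vartheta(a_t)$ is almost surely differentiable at $\theta$.
Let $g_t,b_t$ be as in Lemma~\ref{lem:f}(c). Differentiating the logarithm of
\eqref{eq:post} gives
\begin{equation}\label{eq:rec}
  S_t=S_{t-1}+Z_t\,g_tx_t^\top,\qquad s_t=s_{t-1}+Z_t\,b_tx_t.
\end{equation}
The coefficients of $Z_t$ are bounded, so all scores are square integrable.
Everything on the right sides except $Z_t$ is determined by $\theta$ and
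$\cH_{t-1}$, and $Z_t$ is a standard Gaussian independent of these. When we
substitute \eqref{eq:rec} into \eqref{eq:K} and apply $\E_{t-1}$, the cross terms
therefore vanish, and
\begin{equation}\label{eq:incr}
  \E_{t-1}K_t-K_{t-1}=w_t\,x_tx_t^\top,\qquad
  w_t=\E_{t-1}\Bigl[\frac{\delta^2\|g_t\|^2}{d^2}+\frac{b_t^2}d\Bigr].
\end{equation}

\paragraph{The decrease of the potential.}
Expanding $(P_t-P_{t-1})K_t(P_t-P_{t-1})\succeq0$ gives
\begin{equation}\label{eq:tangent}
  P_{t-1}-P_t\preceq P_{t-1}(K_t-K_{t-1})P_{t-1}.
\end{equation}
Let $h_t=x_t^\top P_{t-1}x_t$ and $m_t=\E_{t-1}[f_\theta(a_t)^{-2}]$. Since
$P_{t-1}\preceq I$, we have $\|P_{t-1}x_t\|^2\le h_t\le1$. Take the trace and the
conditional expectation in \eqref{eq:tangent}. By \eqref{eq:incr} and
Lemma~\ref{lem:f}(c),
\[
  \E_{t-1}\bigl[\Tr P_{t-1}-\Tr P_t\bigr]\le w_th_t
  \le\frac{\delta^2}{16d^2}\,h_t+\frac{16\eps^4}d\,h_tm_t.
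\]
Lemma~\ref{lem:ibp}(b) at time $t-1$ says that $h_tm_t\le100/\delta^2$. So the
second term is at most $1600\eps^4/(d\delta^2)$. The same bound and Jensen's
inequality give
\[
  h_t\le\sqrt{h_t}\le\frac{10}\delta\,m_t^{-1/2}
  \le\frac{10}\delta\,\E_{t-1}f_\theta(a_t).
\]
Together with $h_t\le1$, this bounds the first term by
$\frac\delta{d^2}\min\{\delta,\E_{t-1}f_\theta(a_t)\}$. \qed

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the Earlier Arguments}

The main saving is that directions are never classified as learned or unlearned.
In \cite{RH}, the projections that make this classification serve three purposes.
\begin{enumerate}
\item \emph{Posterior information is not monotone along a sample path.} The bound
\eqref{eq:tangent} is linear in $K_t-K_{t-1}$ and holds whatever its sign, so
only the mean increment \eqref{eq:incr} matters.
\item \emph{Information about $u$ must be compared with information about $W$ in
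the same random directions.} Here both sit in one matrix. The number $h_t$ that
weights the information gained about $u$ is then the number that Hardy's
inequality controls.
\item \emph{Queries in learned directions add information at little regret.}
These queries have small $h_t$, so the potential already discounts them. No
second matrix process is needed for regret.
\end{enumerate}
There are two further savings. The Sobolev inequality, the volume estimate for
the ball and the passage from the density of $W$ to that of $Wx$ are replaced by
the divergence computation in Lemma~\ref{lem:ibp}(b). And since only first
derivatives of the loss occur, there is no Hessian term to control by matrix
concentration.

\subsection{Extension to Unconstrained Action Spaces}

As in \cite{RH}, distant queries can be made useless by attaching a fixed cone to
the loss. Here the junction needs no smoothing.

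\begin{theorem}[Unconstrained Lower Bounds]\label{thm:unc}
Theorems~\ref{thm:est} and~\ref{thm:reg} remain true when queries and outputs
range over $\R^d$ and the class of losses is $\cF_d(\R^d)$.
\end{theorem}

\begin{proof}
Let $\Gamma(a)=\|a\|-1/2$. Define $F_\theta=\max\{f_\theta,\Gamma\}$ on $\B^{2d}$
and $F_\theta=\Gamma$ outside. For $\theta\in\Theta$ we have
$f_\theta\le\max\{\sqrt2/4,4\eps\}\le2/5$ on the ball, so $F_\theta(a)=\Gamma(a)$
whenever $\|a\|\ge9/10$. Thus $F_\theta$ is convex and $1$-Lipschitz near every
point, and hence on $\R^{2d}$. The minimizer $(u/4,Wu/4)$ of $f_\theta$ has norm
less than $1/2$, so it also minimizes $F_\theta$, with the same value.

On the ball, $F_\theta\ge f_\theta$, and the added branch does not depend on
$\theta$. So Lemma~\ref{lem:f} holds for $F_\theta$, with $g=0$ and $b=0$ where
$\Gamma$ is active. Consequently \eqref{eq:est} and \eqref{eq:reg} hold for
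$F_\theta$ and all learners confined to the ball. Any other learner can be
simulated by such a learner with no larger loss: replace each query $a$ outside
the ball by $a/\|a\|$, add $\|a\|-1$ to the observation, and project the output
in the same way. Conclude as in Section~\ref{sec:complete}.
\end{proof}

\subsection{Limitations and Open Questions}

We have not improved the exponents or optimized the constants. The algorithms in
\cite{RH,ND} show that their tube families cannot force a regret exponent above
$4/3$. The rank-one identity \eqref{eq:incr} uses only that the loss is Lipschitz
in the parameter and depends on it through $Wx$ and $\langle u,x\rangle$. It
would be interesting to know whether a similar potential gives a larger exponent
for a family with several coupled hidden maps.

\appendix

\section{Properties of the Convex Function Family}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
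Both branches of \eqref{eq:f} are convex in $a$. On the ball, their Lipschitz
constants are at most $\sqrt2/4$ and $5\eps\le1/2$. The second branch is at most
$4\eps$ there, and it equals
\[
  \eps\Bigl(1-\frac{\|u\|^2}8\Bigr)+\frac\eps8\|4x-u\|^2\ \ge\ \frac{7\eps}8.
\]
At $(u/4,Wu/4)\in\B^{2d}$ the first branch is zero and the second is minimal.
Hence $f_\theta\in\cF_{2d}(\B^{2d})$,
$f_\theta^\star=\eps(1-\|u\|^2/8)\le\eps$, and (a) holds. Part (b) follows from
$\|Wx-y\|\le4f_\theta(a)$ and $\eps\le\frac87f_\theta(a)$.

For (c), both branches are Lipschitz in the parameter. Where their maximum is
differentiable, its gradient equals that of any differentiable branch attaining
it. If the first branch attains the maximum, then $z=Wx-y\ne0$ because
$f_\theta(a)>0$, and we take $g=z/(4\|z\|)$ and $b=0$. Otherwise we take $g=0$
and $b=-\eps$. In that case $f_\theta(a)\le4\eps$, so
$|b|\le4\eps^2/f_\theta(a)$.
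\end{proof}

\end{document}
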